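\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Patience Sorting Attacks on Decentralized Stable Marriage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the decentralized Gale-Shapley algorithm, a receiver reveals only whether a proposal beats the one it currently holds. We ask how many executions a coalition of all $n$ proposers needs in order to reconstruct the receivers' preference lists from these replies. The previously known attack uses $n(n-1)$ executions.

If a dishonest proposer may propose even while it is held elsewhere, then the optimal worst-case expected number of executions of an error-free attack is
\[
2\sqrt n+(1+o(1))\bigl(\tfrac34\ln n\bigr)^{2/3}n^{1/6},
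\]
whereas deterministic attacks need exactly $n-1$. For a single list, the best success probability within $2\sqrt n+xn^{1/6}$ executions converges to the Tracy-Widom distribution function at $x$. The proofs show that no adaptive attack beats patience sorting, and that the resulting piles can be merged during the same executions at a lower-order cost. We also study attackers who choose the timing of proposals but otherwise obey the algorithm. If nobody is the first choice of more than $\Delta$ receivers, for a known $\Delta$, then $\Theta(\sqrt{n\Delta})$ expected executions are necessary and sufficient in the worst case.
\end{abstract}

\section{Introduction}

Participants in a matching market may be unwilling to hand their rankings to a central server. The Gale-Shapley algorithm~\cite{GS} seems to offer an alternative, because it can be run by exchanging messages. Hospitals send offers, and each resident keeps the best offer so far and declines the others. A resident never transmits a ranking. Once she holds a good offer, she declines almost everything, and her replies say little about the rest of her list.

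This protection weakens when the algorithm is restarted, since a restart makes her give up the offer she holds. Fahrenkrog-Petersen, Figiel, Melnyk, Milentijevi\'c and Schmid~\cite{source} introduced privacy attacks in which one colluding side repeats the matching. They showed that $n$ dishonest proposers learn all lists in $n(n-1)$ executions of the decentralized algorithm~\cite[Lemma~5]{source}. An operator can count restarts and limit them. It is therefore natural to ask: \emph{how many restarts does a preference list survive?}

\paragraph{Our Contribution}
We first use the adversarial model of~\cite{source}, in which dishonest agents need not follow the algorithm. In particular, one of them may be held by several honest agents at once. Let $L_k$ be the length of a longest increasing subsequence of a uniformly random permutation of $k$ elements, so that $L_k\approx2\sqrt k$. For $1\le k<n$ we show that:
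\begin{itemize}
\item on a uniformly random list, the number of executions of any error-free attack on the top $k$ entries stochastically dominates $L_k$ (Theorem~\ref{thm:lower}),
\item on every list, a simple randomized error-free attack needs at most $L_k+O(k^{1/12}\ln^{10}n)$ executions with high probability (Theorem~\ref{thm:upper}),
\item the optimal success probability for one list follows the Tracy-Widom law when $k\ge n^{\Omega(1)}$, and learning all lists without error takes $2\sqrt n+(1+o(1))(\frac34\ln n)^{2/3}n^{1/6}$ expected executions in the worst case (Theorem~\ref{thm:main}), compared with $n-1$ deterministically (Corollary~\ref{cor:det}).
\end{itemize}
In this range of $k$, the exposed prefix thus grows quadratically: $t$ executions reveal about $t^2/4$ entries.

We then require every execution to be a correct sequential run of the algorithm, ending in a stable matching. The attacker still chooses who proposes next, and to whom. If nobody is the first choice of more than $\Delta$ honest agents and $\Delta$ is known, the optimal worst-case expected number of executions is $\Theta(\sqrt{n\Delta})$ (Theorem~\ref{thm:legal}).

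\paragraph{Example}
Suppose a resident ranks six hospitals as $1\succ2\succ3\succ4\succ5\succ6$, and they propose in the order $4,6,2,5,1,3$. She accepts $4$, $2$ and $1$, which reveals the order of these three. In the second execution, $6,5,3$ propose in this order, and the known hospitals are used to locate each one that is accepted. She accepts $6$, accepts the known hospital $4$, rejects $5$, accepts $3$, and accepts the known hospital $2$. Now $1\succ2\succ3\succ4\succ6$ is known. In the third execution she accepts $5$, rejects $6$ and accepts $4$, which completes the list. Locating $6$ had a price, as it caused the rejection of $5$. The main work in our upper bound is to show that the total price is small.

\section{Related Work}

Our setting is that of~\cite{source}. For the centralized algorithm with dishonest proposers, that paper gives an attack with $n^2$ runs. It also shows that one decentralized execution suffices when the honest side proposes, so we treat only dishonest proposers. We know of no earlier lower bound for this case and of no upper bound below $n(n-1)$. An attacker who sees only final matchings needs $\Omega(n)$ runs, since there are $(n!)^n$ profiles and $n!$ matchings. Our attacks get below this bound by using the intermediate replies, which cryptographic protocols such as Golle's~\cite{Golle} are designed to hide.

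Other kinds of feedback have been studied in learning theory. In~\cite{BCZ,EGK}, a learner suggests matchings and is shown blocking pairs. In~\cite{BMM}, preferences and priorities are reconstructed from observed allocations.

Our attacks build on patience sorting, surveyed by Aldous and Diaconis~\cite{AD99}. It is classical that its piles arise by repeatedly removing the records of a sequence, and that their number is the length of a longest monotone subsequence; see~\cite{AD99,BL} and the recent study~\cite{ZK}. It is also classical that the greedy strategy minimizes the number of piles for a \emph{fixed} deck. Our lower bound allows the deck to be reordered adaptively after every reply, and our upper bound must also determine the order between piles. Its analysis uses a variant of Hammersley's particle process~\cite{AD95}. The idea of moving consecutive piles apart inside a larger Poisson process is adapted from the dilation of Basdevant and Gerin~\cite{BG}. The asymptotics of $L_k$ are taken from~\cite{BDJ,LM}.

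\section{Privacy Attacks}

\subsection{Model}

\paragraph{Stable marriage}
There are $n$ honest agents $H$ and $n$ dishonest agents $D$. Each $h\in H$ has a strict ranking $\succ_h$ of $D$, which is the same in all executions. We omit the subscript when $h$ is clear.

\paragraph{Decentralized model}
At the start of an \emph{execution}, no honest agent holds a proposal. Agent $h$ \emph{accepts} a proposal of $d$ if it holds nobody or prefers $d$ to the agent it holds. It then holds $d$ and releases the previous agent. Otherwise it \emph{rejects} $d$. Proposals cannot be withdrawn. Sending simultaneous proposals one after another leaves the same agent held and reveals at least as much, so we assume that proposals arrive one at a time.

\paragraph{Adversarial model}
A single attacker controls $D$, sees all replies and may use randomness. In Sections~\ref{sec:attacks}--\ref{sec:upper}, any dishonest agent may propose to any honest agent at any time. Hence all honest agents can be attacked separately within the same executions, and an execution need not end in a matching.

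\paragraph{Legal executions}
An execution is \emph{legal} if a dishonest agent proposes only while nobody holds it, never proposes twice to the same agent, and is held at the end. The attacker chooses who proposes next, while the others wait. A legal execution is a run of the sequential Gale-Shapley algorithm~\cite{MW} for dishonest lists that begin with the proposals made. Its outcome is stable for those lists. We impose this restriction in Section~\ref{sec:legal}.

\paragraph{Cost of an attack}
An attack \emph{learns the top $k$} of $h$ if it outputs the first $k$ entries of $h$'s list in order. We take $1\le k<n$, and $k=n-1$ means the whole list. An attack is \emph{error-free} if its output is always correct. We count executions. The paper~\cite{source} also counts communication rounds, which we do not optimize. Our main attack sends at most $n$ proposals to each honest agent per execution, and so takes $O(n^{3/2})$ expected rounds.

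\subsection{Increasing Subsequences}

We use the following facts.
\begin{itemize}
\item[(F1)] For integers $j\ge4\sqrt m$, a union bound gives $\Pr[L_m\ge j]\le\binom mj/j!\le2^{-j}$. Also $\E L_m\ge\sqrt m$, because the longest increasing and decreasing subsequences have equally distributed lengths whose product is at least $m$~\cite{ES}.
\item[(F2)] As $m\to\infty$, $\Pr[L_m\le2\sqrt m+xm^{1/6}]\to F(x)$, where $F$ is the continuous GUE Tracy-Widom distribution function. There are constants $c_1,c_2>0$ with $\Pr[|L_m-2\sqrt m|>sm^{1/6}]\le c_1e^{-c_2s^{3/5}}$ for all $m\ge1$ and $s\ge0$~\cite[Theorem~1.1, (1.7), (1.8)]{BDJ}.
\item[(F3)] For fixed $c>0$, $\Pr[L_m>2\sqrt m+c(\ln m)^{2/3}m^{1/6}]=m^{-\frac43c^{3/2}+o(1)}$. This is a case of the moderate deviation theorem of~\cite{LM}. It is used only in Theorem~\ref{thm:main}(b).
\end{itemize}

\section{Theoretical Results}

\subsection{Patience Sorting Attacks}\label{sec:attacks}

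We describe three procedures against a fixed honest agent $h$. Each fixes an order of the proposers, called the \emph{deck}. During an execution, an agent is \emph{old} if it was accepted in an earlier execution, and \emph{new} otherwise.

\paragraph{Patience}
In every execution, the new agents propose in deck order. Those accepted in execution $t$ form \emph{pile} $t$. The first lemma restates the classical property of patience sorting.

\begin{lemma}\label{lem:patience}
If the deck or the list is uniformly random and the other is fixed, the number of executions of Patience until the top $k$ agents have all been accepted is distributed as $L_k$.
\end{lemma}
\begin{proof}
An agent $d$ is accepted in the first execution in which all better agents before it in the deck are old. By induction, its pile number is the largest length of a sequence $d_1\succ\dots\succ d_j=d$ that appears in deck order. If $d$ is among the top $k$, so is the whole sequence.
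\end{proof}

\paragraph{Patience-Merge}
Patience reveals the order within each pile, but in general not the order between piles. The simplest remedy spends separate executions on merging. A \emph{chain} is a set of agents whose order is known.

\begin{lemma}\label{lem:merge}
Two disjoint chains can be merged in one execution. For any $S\subseteq D$ and $k\le|S|$, the best $k$ members of $S$ can be learned in order, without error, in at most $2L+1$ executions, where $L$ is distributed as $L_k$. Only the agents being sorted propose, each at most once per execution.
\end{lemma}
\begin{proof}
Run the usual merge from the worst ends. Initially, the worst member of one chain proposes. While $h$ holds the worst remaining member of one chain, let the worst remaining member of the other chain propose. Output and remove the loser of this comparison. The winner is held, so we can continue until a chain is empty.

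Now run Patience on $S$ with a random deck, and merge each pile into the union of the earlier ones. All agents not yet accepted are worse than the best agent $z$ of the latest pile. Hence the ranking of $S$ is known down to $z$. Let $L$ be as in Lemma~\ref{lem:patience}. Either $L$ piles exhaust $S$, or the best agent of pile $L+1$ is outside the top $k$. We need at most $L+1$ piles and $L$ merges.
\end{proof}

\paragraph{Patience-Insert}
Our main attack does both tasks in the same executions.
\begin{enumerate}
\item Draw a uniformly random deck. In the first execution, everybody proposes in deck order.
\item In each later execution, the new agents propose in deck order. Whenever a new agent $d$ is accepted, they pause. The old agents that have not yet proposed in this execution then propose from worst to best, until $h$ accepts one that precedes $d$ in the deck.
\item After each execution, let $z$ be the agent held. Stop if everybody has been accepted, or if at least $k$ of the agents accepted so far are at least as good as $z$. Output the best $k$ accepted agents.
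\end{enumerate}
Let $\operatorname{up}(d)$ be the worst agent that precedes $d$ in the deck and is better than $d$. If there is none, put $\operatorname{up}(d)=d$.

\begin{lemma}\label{lem:correct}
Patience-Insert is well defined, is error-free and uses at most $n$ executions. After a new agent $d$ is accepted and the pause, if any, is over, $h$ holds $\operatorname{up}(d)$.
\end{lemma}
\begin{proof}
We show by induction that the agents accepted so far form a chain after each execution. This is clear for the first execution, which accepts exactly the agents with $\operatorname{up}(d)=d$.

Suppose a new agent $d$ is accepted in a later execution. No better agent has yet proposed in this execution. Thus all better agents before $d$ in the deck are old, and at least one exists because $d$ was rejected in the first execution. During the pause, the old agents worse than $d$ are rejected and the better ones are accepted one after another. The pause therefore ends at $\operatorname{up}(d)$ and reveals the position of $d$ among the old agents. The new agents accepted in one execution arrive from worst to best, which completes the induction.

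An agent that has never been accepted was rejected in the latest execution, so it is worse than $z$. Hence the output is correct. Every execution accepts at least one new agent.
\end{proof}

\subsection{Attack-Independent Lower Bounds}

An agent that has never been accepted could be last on the list. Every error-free attack must therefore get all of the top $k$ accepted. We show that Patience is exactly optimal for this task.

\begin{lemma}\label{lem:exchange}
Let $h$'s list be uniformly random and independent of the other lists. For every attack, the probability that $h$ accepts each of its top $k$ agents at least once within $t$ executions is at most $\Pr[L_k\le t]$.
\end{lemma}
\begin{proof}
Call this event $W$. Generate the list from independent uniform values $v_d\in[0,1]$, where larger is better. We help the attacker by revealing $v_d$ whenever $d$ is accepted. Fix the other lists and the attacker's coins. We may assume that every agent proposes to $h$ exactly once per execution, since repeated proposals are useless and missing ones can be appended.

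The \emph{cap} $u_d$ of an agent not yet accepted is the smallest held value against which it has been rejected, or $1$ if there is none. Given the history, the values of these agents are independent and uniform on the intervals $[0,u_d]$. The \emph{greedy} rule chooses among the agents that have yet to propose in the current execution. It takes the new agent of smallest cap, or an old agent if no new one remains, and breaks ties by index.

We claim that the greedy rule maximizes the conditional probability of $W$ after every history. We use backward induction over the $nt$ proposals. Suppose a strategy $\sigma$ chooses $b$ where the greedy rule chooses $a\ne b$. By induction, we may assume that $\sigma$ is greedy afterwards, so it chooses $a$ next. It suffices to construct a strategy $\sigma'$ that begins with $a,b$ and does at least as well, because the induction hypothesis then applies after its first proposal. Let $r$ be the value currently held, with $r=0$ if there is none.

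\emph{Case 1: $b$ is old, or both agents are new and $u_a\le r$.}
If $b$ is old, then $v_b$ is known. Agent $a$ is accepted by $\sigma'$ if $v_a>r$, and by $\sigma$ only if $v_a>\max(r,v_b)$. If instead $u_a\le r$, then $a$ is rejected in either order. In both situations, $\sigma'$ can compute the replies that $\sigma$ would have seen. The same agent is held after the two proposals, and everybody accepted so far under $\sigma$ has been accepted under $\sigma'$. Let $\sigma'$ continue as $\sigma$ would.

\emph{Case 2: both agents are new and $r<u_a\le u_b$.}
After $a$ proposes, the held value is below $u_a$. The reply to $b$ thus tells $\sigma'$ whether $v_b>u_a$.

If $v_b>u_a$, then $\sigma$ would have seen $b$ accepted and $a$ rejected. Under $\sigma'$, agent $b$ is accepted and held as well. Let $\sigma'$ continue as $\sigma$ would. It succeeds whenever $\sigma$ does.

If $v_b<u_a$, let $\sigma'$ follow $\sigma$ from the present history with the names $a$ and $b$ exchanged. Conditioned on $v_b<u_a$, the pair $(v_a,v_b)$ is uniform on $[0,u_a]^2$. The event $W$ depends only on which values exist and which are accepted, so both strategies have the same conditional probability of $W$. This proves the claim.

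Finally, follow the greedy rule from the start. If the caps of the new agents are nondecreasing in their index, these agents propose in index order. The cap of each rejected agent becomes the minimum of its previous cap and the value held at its turn. Both are nondecreasing in the index, so the property persists. Old agents propose last and have no influence. The greedy rule is therefore Patience with a fixed deck, and Lemma~\ref{lem:patience} applies.
\end{proof}

\begin{theorem}\label{thm:lower}
Let the honest lists be independent and uniformly random, and let $t,m\ge0$ be integers.
\begin{itemize}
\item[(a)] An error-free attack learns the top $k$ of a given agent within $t$ executions with probability at most $\Pr[L_k\le t]$.
\item[(b)] It learns the top $k$ of all honest agents within $t$ executions with probability at most $\Pr[L_k\le t]^n$.
\item[(c)] An arbitrary attack with $t$ executions outputs the top $k$ of a given agent correctly with probability at most $\Pr[L_k\le t+m]+1/(m+1)!$.
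\end{itemize}
\end{theorem}
\begin{proof}
Moving agents that $h$ has never accepted to the bottom of its list, in any order, changes none of its replies. Since $k<n$, an error-free attack cannot output the top $k$ before all of them have been accepted. Lemma~\ref{lem:exchange} gives~(a).

For (b), let $W_h$ be the event of Lemma~\ref{lem:exchange} for agent $h$. At any moment, let $V_h$ be the largest conditional probability of $W_h$ that can still be achieved, given the replies of $h$. The lists remain independent given the history. A proposal to $h$ changes only $V_h$ and does not increase it in expectation. Ending an execution increases no $V_h$. Hence $\prod_hV_h$ is a supermartingale. It starts at no more than $\Pr[L_k\le t]^n$, and after $t$ executions it equals the conditional probability of $\bigcap_hW_h$.

For (c), append $m$ executions of Patience on the agents never accepted. Each accepts the best such agent. By Lemma~\ref{lem:exchange}, the probability that at most $m$ of the top $k$ are unaccepted after $t$ executions is thus at most $\Pr[L_k\le t+m]$. Outside this event, a correct output contains $j\ge m+1$ agents that were never accepted. Condition on coins and replies that lead to such an output. The list is uniform among those consistent with the replies. Each consistent list that agrees with the output yields $j!$ consistent lists, obtained by moving the $j$ agents to the bottom. These families are disjoint, because the output specifies the original positions. The output is therefore correct with conditional probability at most $1/j!$.
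\end{proof}

\begin{corollary}\label{cor:det}
The best deterministic attack on the top $k$, of one or of all honest agents, uses exactly $k$ executions in the worst case.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}(a) and $\Pr[L_k\le k-1]<1$. For the upper bound, let all agents outside the known prefix of $h$ propose to $h$. The one held at the end is the next entry.
\end{proof}

\subsection{Analysis of Patience-Insert}\label{sec:upper}

A pause replaces $d$ by $\operatorname{up}(d)$, and so blocks agents that Patience would have accepted. We now bound the resulting delay.

\begin{theorem}\label{thm:upper}
Fix any list and $1\le k<n$, and let $T$ be the number of executions of Patience-Insert. There is a coupling with a random variable $L$ distributed as $L_k$ such that
\[
T\le L+O(k^{1/12}\ln^{10}n)
\]
with probability $1-n^{-\omega(1)}$, uniformly in $k$ and in the list.
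\end{theorem}
\begin{proof}
Assume that $n$ is large, and write w.h.p.\ for probability $1-n^{-\omega(1)}$. Put
\[
\lambda=\ln^2n,\qquad K=\lceil k^{1/12}\lambda^2\rceil,\qquad M=K\lambda^3,\qquad X=k+\lambda\sqrt k,\qquad\theta=1+\lambda/\sqrt n.
\]
We show that $T\le L+O(M)$ w.h.p.

\medskip\noindent\emph{Step 1: a point process.}
Take a unit-rate Poisson process $\Xi$ on $[0,\infty)\times[0,n)$, and call the coordinates \emph{time} and \emph{depth}. Its first $n$ points in time are the \emph{cards}. Identify the card of $i$-th smallest depth with the $i$-th choice of $h$. The time order is then a uniformly random deck.

Imagine that the attack continues until everybody has been accepted, and let pile $t$ consist of the new agents accepted in execution $t$. By Lemma~\ref{lem:correct}, all piles can be computed in one scan of the deck. Let $R_t$ be the depth held in execution $t$ at the current point of the scan. Initially $R_1=\dots=R_n=n$, and always $R_0=0$. A card of depth $x$ joins the first pile $t$ with $x<R_t$. It lowers $R_t$ to its \emph{landing depth} $y$, which is the largest depth below $x$ of an earlier card, or $x$ if there is none. If $t\ge2$, then $R_{t-1}$ is the depth of an earlier card and is smaller than $x$, so $y\ge R_{t-1}$. Hence $R_0\le R_1\le\dots\le R_n$ throughout. Before each card arrives, the \emph{windows} $[R_{t-1},R_t)$, $1\le t\le n$, partition $[0,n)$.

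By Chernoff bounds, w.h.p.\ all cards arrive by time $\theta\le2$ and the top $k$ have depth at most $X$. Moreover, w.h.p.\ the following holds for all axis-parallel rectangles in $[0,2]\times[0,n]$: those of area at least $\lambda$ have a point of $\Xi$ in their interior, and those of area at most $3\lambda$ contain at most $6\lambda$ points. To see this, round times to multiples of $1/n$ and depths to integers. This changes areas by $O(1)$ and leaves $O(n^4)$ rectangles, each failing with probability $e^{-\Omega(\lambda)}$. We work on these events.

For a card $(\tau,x)$ with landing depth $y$, the rectangle $(0,\tau)\times(y,x)$ is empty. Thus
\begin{equation}\label{eq:empty}
x-y\le\lambda/\tau.
\end{equation}

\medskip\noindent\emph{Step 2: a path through the piles.}
Let $\ell=T-1$. We may assume $\ell>K$. Let $e_\ell$ be the last card of pile $\ell$, and let $e_{t-1}$ be the last card that joined pile $t-1$ before $e_t$ arrived. Write $\tau_t,x_t,y_t$ for the time, depth and landing depth of $e_t$. Then
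\begin{equation}\label{eq:path}
\tau_{t-1}<\tau_t,\qquad y_{t-1}\le y_t,\qquad y_{t-1}<x_t,\qquad y_\ell\le X.
\end{equation}
The last inequality holds because the attack did not stop after execution $\ell$, so the agent held at its end is among the top $k$.

We claim that, for all $t\le\ell$,
\begin{equation}\label{eq:crude}
t=O\bigl(\sqrt{\lambda\tau_ty_t}+\lambda\ln n\bigr).
\end{equation}
For $\rho=\tau_t2^{-j}>1/n$ with an integer $j\ge0$, consider the indices $i\le t$ with $\tau_i\in(\rho/2,\rho]$. Cut $[0,\rho]\times[0,y_t]$ into a $q\times q$ grid, where $q=\lceil\sqrt{\rho y_t/\lambda}\,\rceil$. The monotone sequence $(\tau_i,y_i)$ visits at most $2q$ cells. By~\eqref{eq:empty}, the card $e_i$ lies in the cell of $(\tau_i,y_i)$ extended by $2\lambda/\rho$ in depth. An extended cell has area at most $3\lambda$. Hence there are at most $12\lambda q\le12\sqrt{\lambda\rho y_t}+12\lambda$ such indices. Sum over the $O(\ln n)$ values of $\rho$, and add the at most $6\lambda$ cards that arrive by time $1/n$. This proves~\eqref{eq:crude}.

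For $t\ge K$, the term $\lambda\ln n$ is $o(t)$. Combining \eqref{eq:empty} and~\eqref{eq:crude}, we get an absolute constant $C$ with
\begin{equation}\label{eq:jump}
x_t-y_t\le C\lambda^2y_t/t^2\qquad(K\le t\le\ell).
\end{equation}

\medskip\noindent\emph{Step 3: moving the piles apart.}
Define the deterministic numbers
\[
g_t=C\lambda^2K\sqrt k/t,\qquad G_t=g_1+\dots+g_t,\qquad G_0=0.
\]
Since $G_n=O(\lambda^2K\sqrt k\ln n)$, we have
\begin{equation}\label{eq:area}
\theta(X+G_n)\le k+M\sqrt k.
\end{equation}
We realize the cards from a unit-rate Poisson process $\Xi'$ on $[0,\infty)^2$, scanned in time order. At every moment, the shifted windows $[R_{t-1}+G_{t-1},R_t+G_{t-1})$ are disjoint and have total length $n$. When a point of $\Xi'$ falls in the $t$-th shifted window, subtract $G_{t-1}$ from its depth and make it the next card. Ignore all other points. By the strong Markov property, the waiting times are independent exponentials of rate $n$, and the depths are independent and uniform on $[0,n)$. So the cards have the law of Step~1, and we complete them to $\Xi$ independently. In this coupling, $(\tau_t,x_t+G_{t-1})\in\Xi'$ for all $t\le\ell$.

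Call an index $t\in[K,\ell]$ \emph{deep} if $y_t>Kt\sqrt k$. Let $s$ be the largest deep index, or $s=K$ if there is none. For $s<t\le\ell$, inequality~\eqref{eq:jump} gives $x_t\le y_t+g_t$. Together with~\eqref{eq:path}, this yields
\[
y_{t-1}+G_{t-1}<x_t+G_{t-1}\le y_t+G_t.
\]
Therefore
\begin{equation}\label{eq:chain}
\Xi'\text{ has }\ell-s\text{ points in }[0,\theta]\times[y_s,X+G_n]\text{ that increase in both coordinates.}
\end{equation}

\medskip\noindent\emph{Step 4: comparison with $L_k$.}
Among the points of $\Xi'$ with time at most $\theta$, take the $k'=\lceil k+2M\sqrt k\rceil$ of smallest depth. They form a uniformly random permutation. Let $L'$ be the length of its longest increasing subsequence. Let $L$ be the same length for a uniformly random subset of $k$ of these points, so $L$ is distributed as $L_k$.

By (F1), $L'\le4\sqrt{k'}+\lambda$ w.h.p. The number of points that a fixed longest subsequence loses in the subsampling is then hypergeometric with mean $L'(k'-k)/k'=O(M)$. A Chernoff bound gives $L'\le L+O(M)$ w.h.p. By~\eqref{eq:area}, w.h.p.\ the $k'$ points include all points of $\Xi'$ in $[0,\theta]\times[0,X+G_n]$. If no index is deep, \eqref{eq:chain} now gives $\ell\le K+L'\le L+O(M)$.

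It remains to treat a deep $s$. For each integer $j\le n$ with $0<Kj\sqrt k<X$, consider the rectangle $[0,\theta]\times[Kj\sqrt k,X+G_n]$. By~\eqref{eq:area}, its area satisfies $A_j\le k+(M-Kj)\sqrt k$. Hence $2\sqrt{A_j}\le2\sqrt k+M-Kj$ and $A_j=O(k\lambda^5)$. W.h.p., simultaneously for all $j$, the rectangle has at most $(\sqrt{A_j}+\lambda)^2$ points, and by (F2) its increasing sequences have length at most $2\sqrt{A_j}+O(\lambda^2k^{1/6})$. Apply this to~\eqref{eq:chain} with $j=s$. Since $(K-1)s\ge K^2/2\ge\lambda^4k^{1/6}/2$,
\[
\ell\le2\sqrt k+M-(K-1)s+O(\lambda^2k^{1/6})\le2\sqrt k-\lambda k^{1/6}+M.
\]
By (F2), the right-hand side is at most $L+M$ w.h.p.
\end{proof}

When $k$ is at least a fixed power of $n$, the delay is smaller than the fluctuations of $L_k$. The upper and lower bounds then agree to second order.

\begin{theorem}\label{thm:main}
Let $n\to\infty$, and allow executions that are not legal. The following hold both for worst-case lists and for independent uniformly random lists.
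\begin{itemize}
\item[(a)] Fix $\eta>0$ and $x\in\mathbb R$, and let $n^\eta\le k<n$. The largest probability with which an attack outputs the top $k$ of a given agent correctly within $2\sqrt k+xk^{1/6}$ executions tends to $F(x)$.
\item[(b)] The smallest expected number of executions of an error-free attack that learns all lists is
\[
2\sqrt n+(1+o(1))\bigl(\tfrac34\ln n\bigr)^{2/3}n^{1/6}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} holds for every list and Theorem~\ref{thm:lower} for random lists, so each bound applies in both settings. Part (a) follows from Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower}(c) with $m=\lceil\ln k\rceil$, and (F2).

For (b), put $k=n-1$, fix $\delta\in(0,1)$, and let
\[
t_\pm=2\sqrt k+(1\pm\delta)\bigl(\tfrac34\ln k\bigr)^{2/3}k^{1/6}.
\]
By (F3), there is $\gamma>0$ such that $\Pr[L_k>t_-]\ge n^{-1+\gamma}$ and $\Pr[L_k>t_+]\le n^{-1-\gamma}$ for large $n$. By Theorem~\ref{thm:lower}(b), an error-free attack finishes within $t_-$ executions with probability at most $e^{-n^\gamma}$. Its expected cost is thus at least $t_--o(1)$.

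Conversely, run Patience-Insert against all honest agents at once. By Theorem~\ref{thm:upper} and a union bound, it finishes within $t_++o(n^{1/6})$ executions except with probability $O(n^{-\gamma})$. By (F2), it finishes within $2\sqrt n+2n^{1/6}\ln^2n$ executions except with probability $n^{-\omega(1)}$. It always finishes within $n$. Its expected cost is therefore at most $t_++o(n^{1/6})$.
\end{proof}

\subsection{Analysis of Legal Executions}\label{sec:legal}

In a legal execution, a proposer held by one honest agent is unavailable to all others. We show that the worst-case cost of this restriction is governed by the first choices. A profile is \emph{$\Delta$-bounded} if no dishonest agent is the first choice of more than $\Delta$ honest agents.

Each execution below \emph{visits} a group of honest agents one after another. At its end, the free dishonest agents propose to distinct unvisited agents, which completes the matching. We start with the first choices.

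\begin{lemma}\label{lem:first}
Given $\Delta$, all first choices of a $\Delta$-bounded profile can be learned without error in $O(\sqrt{n\Delta})$ expected legal executions.
\end{lemma}
\begin{proof}
To test a group, visit it once in some order and once in the reverse order. At each visit, all free agents propose. If the first choices in the group are distinct, both executions give every member its first choice. Conversely, suppose both give every member the same partner. The partner of $h$ beats everybody except possibly the partners of earlier members, and also everybody except possibly the partners of later members. These two sets are disjoint, so it is the first choice of $h$.

Suppose $N\ge1$ first choices are still unknown. Put $m=\max(1,\lfloor\sqrt{N/\Delta}\rfloor)$, split these agents randomly into $\lceil N/m\rceil$ groups of fixed sizes at most $m$, and test each group. This costs $O(\sqrt{N\Delta})$ executions. If $m=1$, every test succeeds. Otherwise a test fails with probability at most $\binom m2\frac{\Delta-1}{N-1}\le\frac12$. After $i$ such sweeps, at most $n2^{-i}$ agents remain in expectation. By Jensen's inequality, the expected total cost is $\sum_iO(\sqrt{n\Delta2^{-i}})=O(\sqrt{n\Delta})$.
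\end{proof}

A known good proposer can make an honest agent release any proposer from the unknown part of its list. This lets several agents be attacked in the same execution.

\begin{lemma}\label{lem:anchor}
Let $h_1,\dots,h_m$ be honest agents with $m\le k$. Suppose a prefix of each list is known, and that there are distinct agents $p_1,\dots,p_m$ with $p_i$ in the prefix of $h_i$. Then the next $k$ entries of each list, or all remaining entries if there are fewer, can be learned without error in $O(\sqrt k)$ expected legal executions.
\end{lemma}
\begin{proof}
Call $p_i$ the \emph{anchor} of $h_i$, and let $U_i$ be the complement of its prefix. A visit to $h_i$ consists of proposals from distinct members of $U_i$, followed by a proposal from $p_i$. The anchor is accepted and releases whoever was held. Thus the only agents unavailable during a visit are the anchors of the agents visited earlier.

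Split $U_i$ into $U_i^-=U_i\cap\{p_1,\dots,p_{i-1}\}$ and $U_i^+=U_i\setminus U_i^-$. If the group is visited in increasing order, all of $U_i^+$ is available to $h_i$. In decreasing order, all of $U_i^-$ is available. Apply Lemma~\ref{lem:merge} to all the sets $U_i^+$ at once, and then to all the sets $U_i^-$, to learn up to $k$ best members of each. By (F1) and a union bound over $m\le k$ agents, this takes $O(\sqrt k)$ expected executions.

It remains to merge two chains for each $h_i$. We use a family of orders in which each index precedes any two others at least once, a notion due to Dushnik~\cite{Dushnik}. We need this only for triples $j<i<j'$, with $i$ coming first. For each bit position and each bit value, visit first the indices that have this value in this position, in increasing order, and then the rest. Given $j<i<j'$, take a position in which $i$ and $j$ differ, and the value that $i$ has there. In that order, $h_i$ precedes both $h_j$ and $h_{j'}$.

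Run one execution per order, merging the available parts of the two chains of each $h_i$. A member of $U_i^-$ is some $p_j$ with $j<i$. A member of $U_i^+$ is either no anchor or some $p_{j'}$ with $j'>i$. Every such pair is therefore available together at least once, and its order is learned. This takes $O(\log(2k))$ further executions.
\end{proof}

\begin{theorem}\label{thm:legal}
Let $n\ge3$, and let the integer $1\le\Delta\le n$ be known to the attacker. Among error-free attacks that learn all lists using only legal executions, the optimal expected number of executions in the worst case over $\Delta$-bounded profiles is $\Theta(\sqrt{n\Delta})$.
\end{theorem}
\begin{proof}
For the upper bound, learn the first choices by Lemma~\ref{lem:first}. List the honest agents so that equal first choices are consecutive, and deal them cyclically into $\Delta$ groups. Each group has distinct first choices and at most $k_0=\lceil n/\Delta\rceil$ members. With the first choices as anchors, Lemma~\ref{lem:anchor} extends all prefixes to length at least $k_0$ at expected cost $O(\Delta\sqrt{k_0})=O(\sqrt{n\Delta})$.

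Now let $k=k_0,2k_0,4k_0,\dots$ while $k<n$. Split $H$ into $\lceil n/k\rceil$ groups of size at most $k$. All known prefixes have length at least $k$, so distinct anchors can be chosen greedily in each group. Lemma~\ref{lem:anchor} extends the prefixes to length at least $\min(2k,n)$ at expected cost $O(n/\sqrt k)$. These costs sum to $O(n/\sqrt{k_0})=O(\sqrt{n\Delta})$.

For the lower bound, fix $B\subseteq D$ of size $b=\max(3,\lceil n/\Delta\rceil)$. Give each honest agent a fixed first choice in $B$, using each member at most $\Delta$ times. The other $b-1$ members of $B$ follow in an independent uniformly random order, and then $D\setminus B$ in a fixed order. Call $h$ \emph{active} in an execution if it receives a proposal from $B$. An active agent ends the execution holding a member of $B$. In a legal execution, at most $b$ agents are therefore active.

Fix $h$ and all other lists. The replies of $h$ to its first choice and to $D\setminus B$ are predictable, as are all its replies after its first choice has proposed. Simulating these replies turns the attack into an error-free attack on a uniformly random list of length $b-1$, which uses an execution only when $h$ is active. By Theorem~\ref{thm:lower}(a) and (F1), $h$ is active in at least $\E L_{b-2}\ge\sqrt{b-2}$ executions in expectation. Summing over $h$, the total number $T$ of executions satisfies $b\,\E T\ge n\sqrt{b-2}$. Since $b-2\ge b/3$ and $b\le3n/\Delta$, we get $\E T\ge\sqrt{n\Delta}/3$.
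\end{proof}

The case $\Delta=1$ consists of the profiles with distinct first choices. On these, the centralized algorithm with honest proposers reveals nothing beyond the first choices~\cite[Theorem~2]{source}. The decentralized algorithm with dishonest proposers reveals everything in $\Theta(\sqrt n)$ expected legal executions.

\section{Conclusion}

Against colluding proposers who may deviate from the algorithm, a preference list survives about $2\sqrt n$ executions of the decentralized Gale-Shapley algorithm. A limit on restarts that is meant to protect the top $k$ entries must be of order at most $\sqrt k$. Enforcing legal executions changes the worst-case cost of a full attack to $\Theta(\sqrt{n\Delta})$ on $\Delta$-bounded profiles. It therefore gains more than a constant factor only when first choices are concentrated.

Two questions remain open. Our legal attack lets proposers wait, whereas the attack in~\cite{source} does not. We do not know the optimal number of executions if every free agent must propose in every synchronous round. We also do not know whether the delay in Theorem~\ref{thm:upper} can be reduced to a polylogarithmic term.

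\end{document}
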